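# How Much Noise Does a Diffusion Sampler Need? The Score Error Tolerance of ODE and SDE Generative Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** With an exact score, the probability flow ODE and the reverse SDE with any diffusion coefficient $h$ generate the same distribution. We study how large a uniform score error each can absorb, in the worst case over Gaussian-smoothed data of radius $\sqrt d$. We assume no convexity and use no small-error expansion. For $|\log h|\le d^{1/5}$ the tolerance is $\min(h,1/h)$, up to constants when $h\ge1$ and up to a power of $\log(1/h)$ when $h$ is small. For the ODE it lies between $\exp(-O(\sqrt d))$ and $\exp(-d^{1/4-o(1)})$. A score error of the latter size can send almost every ODE sample a distance $d^{1/2-o(1)}$ away from the data, while the standard SDE with the same score remains essentially exact. The ODE therefore admits no polynomial Wasserstein guarantee in terms of score accuracy alone.

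## 1 Introduction

A trained diffusion model can be sampled with a whole family of processes, indexed by a diffusion coefficient $h\ge0$. The choice $h=0$ is the probability flow ODE, and $h=1$ is the standard reverse SDE [1]. All members agree when the score is exact. With a learned score they differ, and $h$ is tuned by experiment [2].

Cao, Chen, Luo and Zhou [3] asked which $h$ is best when the score is inexact. For strongly log-concave data, they compared $h=0$ with $h\to\infty$ to leading order in the error. They found that the answer depends on when the error occurs, and left the removal of convexity as an open problem. We address the worst-case form of their question: **for general data, how accurate must the score be for a given $h$ to produce correct samples?**

### Related works

For $h>0$, Girsanov's theorem bounds the KL divergence by the score error [4]. The bound is smallest at $h=1$ [3, 5] and is infinite at $h=0$. As noted in [3], an upper bound alone cannot rank the samplers. Further KL estimates for general $h$ appear in [6], and the fragility of Langevin dynamics under score error is studied in [7].

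Guarantees for the ODE need extra input. Some add a stochastic corrector [8], and some control derivatives of the estimated score [9, 10]. Others use Grönwall's inequality [11, 12], with constants that are $e^{O(d)}$ on our data class.

Li, Wei, Chi and Chen [9] showed that score accuracy alone does not control the ODE in total variation, and suggested the Wasserstein distance as a possible remedy. The known Wasserstein counterexamples [11, 13] use errors that are small in $L^2$ but large in the tails. Our errors are small everywhere, and almost every sample is affected.

### Our approach

We construct data for which the exact flow doubles small distances $d^{1/4-o(1)}$ times along typical trajectories. Almost every point is then very close to a trajectory that ends between the modes of the data. A tiny error steers the sampler onto that trajectory, unless the injected noise is comparable to the error.

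Several ingredients are borrowed. Abrupt transitions for random codebooks appear in [14, 15], the hiding estimate is soft covering [16], and steering a chaotic system by small controls goes back to [17].

### Main contributions

- The tolerated error is $\min(h,1/h)$, up to the factors stated above, over a stretched-exponential range of $h$. The optimal magnitude of $h$ is thus of order one (Theorem 3.1).
- The ODE tolerates only $\exp(-d^{\Theta(1)})$. It fails in Wasserstein distance at nearly the scale of the data, even when the error is a single Lipschitz gradient pulse (Theorem 3.2).

### Notation convention

We write $c,C$ for positive constants, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The standard normal density and distribution function are $\phi$ and $\Phi$. The letter $N$ denotes an independent standard Gaussian vector, and $\sigma_\lambda=\sqrt{1+\lambda^2}$.

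## 2 Background

### Score-based generative models

Let $p_t$ be the law at time $t$ of the Ornstein–Uhlenbeck process with drift $-x/2$ and unit diffusion, started from the data law $p_0$. The generative process with score error $\mathcal E$ is
$$d\tilde Y_t=\Big(\tfrac12\tilde Y_t+\tfrac{1+h^2}2(\nabla\log p_{T-t}+\mathcal E_t)(\tilde Y_t)\Big)dt+h\,dW_t,\qquad \tilde Y_0\sim p_T .$$
Its terminal law $\tilde q_T$ equals $p_0$ when $\mathcal E=0$.

### Source of errors

As in [3], there is no initialization or discretization error. Put $\|\mathcal E\|_\infty=\sup_{t,x}|\mathcal E_t(x)|$. For $h>0$, Girsanov's theorem gives
$$\mathrm{KL}(p_0\|\tilde q_T)\le \frac{(1+h^2)^2}{8h^2}\,T\,\|\mathcal E\|_\infty^2. \tag{1}$$

## 3 Analysis of terminal errors

### 3.1 Set-up and assumptions

Fix $T\ge2$. Let $\mathcal P_d$ be the class of laws of $X+N$ on $\mathbb R^d$ with $|X|\le\sqrt d$. Errors are assumed measurable, and Lipschitz in $x$ uniformly in $t$.

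Set $\lambda=e^{-(T-t)/2}$. Then $p_{T-t}$ is the law $\pi_\lambda$ of $\lambda X+N$. Let $m_\lambda(z)$ and $\Sigma_\lambda(z)$ be the mean and covariance of $X$ given $\lambda X+N=z$. We have $\nabla\log\pi_\lambda=\lambda m_\lambda-z$, and the exact ODE becomes
$$\frac{dz}{d\lambda}=m_\lambda(z),\qquad 0\preceq\nabla m_\lambda=\lambda\Sigma_\lambda\preceq dI. \tag{2}$$
In particular, the distance between two trajectories never decreases.

The Prokhorov distance between $p$ and $q$ is the infimum of all $\delta$ such that $q(A)\le p(A^\delta)+\delta$ for every Borel set $A$, where $A^\delta$ is the $\delta$-neighbourhood of $A$. It is small whenever the total variation or Wasserstein distance is small.

The **tolerance** $\epsilon_d(h)$ is the supremum of all $\epsilon$ such that $\tilde q_T$ is within Prokhorov distance $1/2$ of $p_0$ whenever $p_0\in\mathcal P_d$ and $\|\mathcal E\|_\infty\le\epsilon$.

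### 3.2 The tolerance as a function of $h$

**Theorem 3.1.** *There are $c,C>0$, depending only on $T$, such that for all large $d$:*

1. $e^{-7\sqrt d}\le\epsilon_d(0)\le\exp(-cd^{1/4}/\log^4d)$;
2. $ch\le\epsilon_d(h)\le Ch\log^C(e/h)$ *for* $e^{-d^{1/5}}\le h\le1$;
3. $c/h\le\epsilon_d(h)\le C/h$ *for* $1\le h\le e^{d^{1/5}}$.

So the blow-up of (1) at both ends reflects real failures of the sampler. They occur for uniformly small errors and are visible in a weak metric.

### 3.3 How the ODE fails

For a small absolute constant $c>0$, put
$$\delta_d=\exp(-cd^{1/4}/\log^4d),\qquad D=c\sqrt d/\log^6d .$$

**Theorem 3.2.** *For all large $d$ there are $p_0\in\mathcal P_d$ and a closed set $B$ with $p_0(B)=1-o(1)$ such that the following holds. For each $\epsilon\in[d^{14}\delta_d,1]$ there is a $d^{13}$-Lipschitz gradient field $\mathcal E_t$ with $\|\mathcal E\|_\infty\le\epsilon$ and*
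$$\mathbb P\big(\operatorname{dist}(\tilde Y_T,B)\ge D/4\big)=1-o(1)\qquad\text{uniformly in }0\le h\le\epsilon d^{-14}.$$
*For $h=0$, the error can be confined to a time interval of length $4d^{-4}$.*

It follows that $W_1(p_0,\tilde q_T)\ge D/5$. Pure Gaussian noise is within $W_1$-distance $\sqrt d$ of $p_0$, so up to logarithms the ODE does no better than noise. With the same score and $h=1$, (1) gives $\mathrm{KL}\le T\epsilon^2/2$.

### 3.4 The mechanism

Let $\Psi$ be the flow map of (2) from $\lambda=1/2$ to $\lambda=1$.

**Proposition 3.3.** *For all large $d$ there are $p_0\in\mathcal P_d$ and finitely many closed sets, called clusters, at mutual distance at least $D$, whose union $B$ has $p_0(B)=1-o(1)$. Moreover, with probability $1-o(1)$ over $z\sim\pi_{1/2}$, there is $z'$ with $|z-z'|\le\delta_d$ such that $\Psi(z)$ and $\Psi(z')$ lie in different clusters.*

The building block is a *gate*: a random codebook from which the flow selects a codeword during a short window. The moment of selection depends on a scalar input, and it stays recorded in the coordinate along the selected codeword. The derivative of this output with respect to the input is heavy-tailed. A layer of parallel gates preceded by a random rotation therefore doubles distances.

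Appendix A deduces the theorems from Proposition 3.3. Appendix B analyzes one gate, and Appendix C connects the layers.

## 4 Summary and outlook

In the worst case, noise of order one maximizes the tolerance to score error, and removing the noise costs a stretched-exponential factor. This complements [3], where convexity lets strong noise erase early errors.

Three questions remain open. (1) The exponent for the ODE is located only between $1/4$ and $1/2$. (2) We do not know whether the logarithmic factor in Theorem 3.1(2) is needed. (3) Our errors are adversarial, and we make no claim that training produces them.

## Appendix A. Proof of Theorems 3.1 and 3.2

### A.1 Stability along a trajectory

**Lemma A.1.** *Let $z_\lambda$ solve (2) on a subinterval of $[0,1]$, and put $\mathcal L=\int\lambda\|\Sigma_\lambda(z_\lambda)\|d\lambda$.*

(a) *Let $\gamma$ be a path with the same starting point and defect $\Delta=\int|\dot\gamma-m_\lambda(\gamma)|d\lambda$. If $\Delta e^{3\mathcal L}<1/(2\sqrt d)$, then $\sup|\gamma-z|\le\Delta e^{3\mathcal L}$.*

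(b) *If $z_\lambda\sim\pi_\lambda$, then $\mathbb E\mathcal L\le\sqrt d/2$.*

*Proof.* Moving $z$ by $v$ multiplies the posterior density by at most $e^{2\sqrt d|v|}$. Hence $\Sigma_\lambda(z+v)\preceq3\Sigma_\lambda(z)$ for $|v|\le1/(2\sqrt d)$, and Grönwall's inequality gives (a).

The stochastic localization identity $\frac d{d\lambda}\mathbb E\operatorname{tr}\Sigma_\lambda=-2\lambda\mathbb E\|\Sigma_\lambda\|_F^2$ (see [18]) gives $\int\lambda\mathbb E\|\Sigma_\lambda\|_F^2\le d/2$. Cauchy–Schwarz gives (b). ∎

### A.2 Proof of Theorem 3.2

Take $p_0$ and $B$ from Proposition 3.3, and let $\mathcal S=\{y:\operatorname{dist}(\Psi(y),B)\ge D/2\}$. A segment whose endpoints are mapped to different clusters meets $\mathcal S$. So $z\sim\pi_{1/2}$ is within $\delta_d$ of $\mathcal S$ with probability $1-o(1)$. We set $\mathcal E=0$ for $\lambda<1/2$, so the sampler has law $\pi_{1/2}$ at $\lambda=1/2$ for every $h$.

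**Reference trajectories.** Put $\eta=\epsilon d^{-14}\ge\delta_d$, $b=d^2\eta$ and $\rho=d^4\eta$. Tile space by cubes $Q$ of side $\rho$. Let $Q_j$ be the set of points at distance at least $jb$ from the complement of $Q$. Averaging over shifts gives a tiling with $\pi_{1/2}(\bigcup Q_4)\ge1-8/d$.

Keep the cubes inside the ball of radius $d$ for which $Q_3$ meets $\mathcal S$. For each, choose $y_Q\in Q_3\cap\mathcal S$, and let $\gamma_Q$ be its trajectory under (2). With probability $1-o(1)$, the sampler at $\lambda=1/2$ lies in $Q_3$ for a kept cube.

**The error.** Let $\mathcal E=\lambda\nabla\varphi_\lambda$, where
$$\varphi_\lambda(z)=-\frac{d^6}2\sum_Q|z-\gamma_Q(\lambda)|^2\,\chi_Q(z-\gamma_Q(\lambda)).$$
The smooth cutoff $\chi_Q$ depends on the phase.

- In the first phase, $\lambda\le\frac12+d^{-4}$, it equals $1$ on $Q_2-y_Q$ and is supported in $Q_1-y_Q$.
- In the second phase, it equals $1$ on the ball of radius $b$ and is supported in the ball of radius $2b$.

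The summands have disjoint supports. In the second phase this holds because $|\gamma_Q-\gamma_{Q'}|\ge|y_Q-y_{Q'}|\ge6b$. If two supports met in the first phase, then $|\gamma_Q-\gamma_{Q'}|\le2\rho\sqrt d$ up to that time. By (2), their relative displacement would be at most $2\rho d^{3/2}d^{-4}<2b$, although they started at least $2b$ apart.

We may take $|\nabla\chi_Q|\le C\sqrt d/b$ and $\|\nabla^2\chi_Q\|\le Cd/b^2$. Then $|\mathcal E|\le Cd^{13.5}\eta\le\epsilon$ and $\|\nabla\mathcal E\|\le Cd^{12}\le d^{13}$.

**Trapping.** In the time $\lambda$, the sampler solves
$$dz=\big[m_\lambda+(1+h^2)\nabla\varphi_\lambda+h^2(m_\lambda-z/\lambda)\big]d\lambda+h\sqrt{2/\lambda}\,dW.$$
For $h\le\eta$, the stochastic integral stays below $d\eta$ with probability $1-o(1)$. Let $v=z-\gamma_Q$. While $v$ is in the set where $\chi_Q$ was set to $1$, variation of constants gives
$$\big|v_\lambda-e^{-(1+h^2)d^6(\lambda-1/2)}v_{1/2}\big|\le \rho d^{3/2}d^{-6}+C\eta^2d+2d\eta\le b/2 .$$
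Since $Q_3$ is convex, $v$ does not leave that set in the first phase. At its end the exponential is at most $e^{-d^2}$, so $|v|<b$ from then on. Thus $\tilde Y_T$ is within $b$ of $\Psi(y_Q)$, as required.

For $h=0$, the first phase contracts $|v|$ by a factor $e^{-d^2/2}$. The exact flow then expands it by at most $e^d$, so the second phase can be omitted. ∎

### A.3 Large diffusion

**Lemma A.2.** *If $1\le h\le e^{d^{1/5}}$ and $d$ is large, then $\epsilon_d(h)\le C/h$.*

*Proof.* Let $A$ be a large constant. Put $L=Ah$, $a=30\sqrt{\log L}$ and $n=\lceil\log_3(L/a)\rceil$. Take $X=a(e^{i3^j\theta})_{j=0}^n\in\mathbb C^{n+1}$ with $\theta$ uniform, padded with zeros. Then $|X|\le\sqrt d$. The law of $X$ is invariant under the rotations $e^{\psi K}$, where $Kz=(i3^jz_j)_j$. We work on $[T-1,T]$, where $\lambda>1/2$.

Outside an event of probability $(n+1)L^{-4.5}$, all $|N_j|\le a/10$. Reading the phases of $z_0,\dots,z_n$ in turn then determines $\theta$ to within $C|N_n|/L$. Hence $u_t(z)=\mathbb E[e^{i\theta}\mid\lambda X+N=z]$ has mean square error at most $C/L^2$.

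Let $Y$ be the exact process. For $h=1$, $u_t(Y_t)$ is a martingale. This gives $\int\mathbb E_{\pi_\lambda}|\nabla u_t|^2dt\le C/L^2$. It also shows that, for general $h$, $u_t(Y_t)$ has drift $\frac{h^2-1}2\mathcal Gu$, where $\mathcal G=\Delta+\nabla\log\pi_\lambda\cdot\nabla$. In reversed time its drift is $\frac{h^2+1}2\mathcal Gu$.

Eliminating the drift as in [19], each increment of $u_t(Y_t)$ equals $\frac{h^2+1}{2h^2}M-\frac{h^2-1}{2h^2}M'$. Here $M$ and $M'$ are forward and backward stochastic integrals of $h\nabla u$. The mean square of the increment is therefore at most $Ch^2/L^2=C/A^2$.

The function $\omega(z)=z_0/\max(|z_0|,1)$ is within $C/a$ of $u_t$ in $L^2(\pi_\lambda)$. Consequently
$$\sup_t\mathbb E|\omega(Y_t)-e^{i\theta_0}|\to0\quad\text{as }A\to\infty,$$
uniformly in $h$, where $\theta_0=\arg\omega(Y_{T-1})$ is uniform.

Let $\chi$ be a cutoff equal to $1$ on $[0,4]$ and to $0$ beyond $5$. On $[T-1,T]$ set
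$$\mathcal E(z)=-\frac{20}{1+h^2}\,\chi(|Kz|/L)\operatorname{Im}\omega(z)\,Kz,$$
and set $\mathcal E=0$ earlier. Then $\|\mathcal E\|_\infty\le100A/h$. By rotation invariance, the sampler has the law of $e^{\psi_tK}Y_t$, where $\psi_{T-1}=0$ and
$$\dot\psi=-10\chi(|KY_t|/L)\operatorname{Im}(e^{i\psi}\omega(Y_t)).$$

The cutoff equals $1$ when all $|N_j|\le a/10$. By Grönwall's inequality, as $A\to\infty$, the angle $\psi+\theta_0$ approaches in probability the solution of $\dot\vartheta=-10\sin\vartheta$ started at $\theta_0$. This equation contracts $\tan(\vartheta/2)$ by $e^{-10}$.

So for large $A$ the output lies in $\{|\arg z_0|\le0.1,\ |z_0|\ge a/2\}$ with probability at least $0.9$. The $1$-neighbourhood of this set has $p_0$-mass at most $0.1$. ∎

### A.4 Proof of Theorem 3.1

**Lower bounds.** Parts 2 and 3 follow from (1) and Pinsker's inequality. For $h=0$ the sampler has defect at most $T\|\mathcal E\|_\infty/2$, and $\mathcal L\le2\sqrt d$ with probability at least $3/4$. Lemma A.1 gives part 1.

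**Upper bounds.** Parts 1 and 3 follow from Theorem 3.2 and Lemma A.2.

For part 2, first let $h$ be below a small constant. Apply Theorem 3.2 in dimension $d_0=\lceil\log^{9/2}(1/h)\rceil\le d$ with $\epsilon=d_0^{14}h$. This is allowed because $\delta_{d_0}\le h$ and $\epsilon\le1$. Pad $X$ with zeros.

For the remaining $h\le1$, take $X=0$. A constant error of size $\epsilon$ shifts the output by at least $\epsilon/4$, so $\epsilon_d(h)\le C$. ∎

## Appendix B. A single gate

### B.1 Definition

Let $a\to\infty$ and $\log^2a\le\ell\le a^{2/5}$. A quantity is *negligible* if it is $O(e^{-c\ell^2})$. Put
$$\kappa=\log^{-5}a,\qquad\iota=\log^{-2}a,\qquad n=\lceil a^2/\kappa^2\rceil,\qquad\lambda_b=\lambda_0+b\ell/a.$$
The *window* $[\lambda_0,\lambda_3]$ is assumed to lie in $[1/2,3/4]$.

The cosine between a fixed vector and a uniform unit vector of $\mathbb R^n$ has density $f(\alpha)\propto(1-\alpha^2)^{(n-3)/2}$. Let $\bar f$ be its upper tail. For $\alpha\asymp\kappa$,
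$$-f'/f\sim f/\bar f\sim n\alpha,\qquad-\log\bar f\sim n\alpha^2/2. \tag{3}$$
Set $\alpha(\lambda)=\lambda a/\sqrt{n+\lambda^2a^2}$ and $\alpha_b=\alpha(\lambda_b)$.

For $b=1,2$, let the codebook $\mathcal C_b$ consist of $M_b=\lceil H/\bar f(\alpha_b)\rceil$ independent uniform unit vectors. The large absolute constant $H$ is chosen below. Since $\log M_b\sim\lambda_b^2a^2/2$, a union bound shows that, with probability at least $1-e^{-a^2}$,
$$|\langle e,e'\rangle|\le2\kappa\quad\text{for all distinct codewords.} \tag{4}$$

Let $G,G'$ be independent standard normals and $A=a+G'$. Draw $e$ uniformly from $\mathcal C_1$ if $G>0$, and from $\mathcal C_2$ otherwise. The gate's signal is $(G,Ae)$, observed as $(x,z)=\lambda(G,Ae)+N$. Let $\nu_\lambda$ be the law of $z$ when $e$ is instead uniform on the sphere.

The posterior weight $w_e$ of $e\in\mathcal C_b$ is proportional to $\theta_bL_\lambda(\langle e,z\rangle)/M_b$, where
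$$\theta_1=1-\theta_2=\Phi(\lambda x/\sigma_\lambda),\qquad L_\lambda(y)=\sigma_\lambda^{-1}\exp\Big(\frac{y^2}2-\frac{(y-\lambda a)^2}{2\sigma_\lambda^2}\Big).$$
Given $e$ and the observation, $A$ and $G$ are independent with variances at most $1$. The mean of $A$ is $\hat A_e=a+\lambda(\langle e,z\rangle-\lambda a)/\sigma_\lambda^2$. The mean $\hat G_b$ of $G$ satisfies $|\hat G_b|\le C$ and $\hat G_1-\hat G_2\ge c$ for $|x|\le20$.

### B.2 Static estimates

All expectations include the codebooks.

**Lemma B.1.** *For $\lambda\le\lambda_0$ and either $b$, the law of $z$ given $e\in\mathcal C_b$ has negligible expected total variation distance from $\nu_\lambda$. For $\lambda\ge\lambda_3$, $e$ can be decoded from $z$ with negligible error probability.*

*Proof.* Let $\alpha_e$ be the cosine between $e$ and $z$. For the true codeword, $\alpha_e/\sqrt{1-\alpha_e^2}$ is the ratio of an $N(\lambda a,\sigma_\lambda^2)$ variable to an independent $\chi_{n-1}$ variable. So $\alpha_e$ lies between $\alpha(\lambda-\ell/2a)$ and $\alpha(\lambda+\ell/2a)$, except with negligible probability.

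By (3), the chance that another codeword has cosine above $\alpha(\lambda_2+\ell/2a)$ is at most $e^{-ca\ell}$. This proves decoding.

For hiding, put $\alpha'=\alpha(\lambda_0+\ell/2a)$. The density relative to $\nu_\lambda$ is $\sum_{e\in\mathcal C_b}\omega_e$, where
$$\omega_e=L_\lambda(\langle e,z\rangle)/(M_b\bar L) \tag{5}$$
and $\bar L$ is the average of $L_\lambda(\langle\cdot,z\rangle)$ over the sphere. The terms with $|\alpha_e|>\alpha'$ have negligible total mean under $\nu_\lambda$, by the first paragraph.

Since $L_\lambda(y)\le L_\lambda(|y|)$ and $L_\lambda$ increases on $[0,\infty)$, each remaining term is at most $1/(M_b\bar f(\alpha'))\le e^{-ca\ell}$. Given $z$, their sum therefore has variance at most $e^{-ca\ell}$. ∎

**Lemma B.2.** *Assume (4). Consider a path in the window with $|x|,|\dot x|=O(\ell)$ and $\max_e|\langle e,z\rangle|\le(1+o(1))\lambda a$. Suppose a codeword $e_*$ satisfies $\langle e_*,z\rangle\sim\lambda a$ and $\dot z=ae_*+o(a)$. Then the posterior log-odds of $e_*$ increase at rate at least $a^2/4$.*

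*Proof.* With $y=\langle e,z\rangle$,
$$\tfrac d{d\lambda}\log L_\lambda(y)=\lambda\hat A_e\dot y+\hat A_e(y-\lambda a)/\sigma_\lambda^2-\lambda/\sigma_\lambda^2 .$$
This is $(\lambda+o(1))a^2$ for $e_*$. For the other codewords it is at most $o(a^2)$, since $0\le\hat A_e\le2a$. The derivative of $\log\theta_b$ is $O(\ell^2)$. ∎

**Lemma B.3.** *The gate's posterior covariance $\Sigma$ satisfies $\int_{\lambda_0}^{\lambda_3}\mathbb E\|\Sigma\|d\lambda\le C\log a$. For the signal $Ae$ with $e$ uniform on the sphere, $\mathbb E\|\Sigma\|\le C$ for all $\lambda\le1$.*

*Proof.* The norm is at most the sum of the norms of three diagonal blocks: the $G$ coordinate, the direction $z/|z|$, and $z^\perp$.

The first has mean at most $1$. The second has mean at most $\mathbb E[(A\langle e,z\rangle-\lambda a^2)^2/|z|^2]\le Ca^2/n$. For uniform $e$, the third has mean at most $\mathbb EA^2/(n-1)$, by symmetry.

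For codebooks, condition on $(x,z)$ and all the cosines. This fixes the weights and leaves the directions of the codewords within $z^\perp$ independent and uniform. Except with negligible probability, all $|\hat A_e|\le2a$. Separate the heaviest codeword, and bound the second-moment matrix of the rest by its mean plus its Frobenius fluctuation. The third block then has mean norm at most
$$C+Ca^2\,\mathbb E\Big(\sum_ew_e^2(1-w_e)^2\Big)^{1/2}\le C+Ca^2\,\mathbb E\big[(1-W)\mathbf 1_{W\ge a^{-4}}\big].$$
Here $W$ is the weight of the true codeword, and we used $\mathbb E\sum_ew_eg(w_e)=\mathbb Eg(W)$.

Except with negligible probability, Lemma B.2 applies to the straight path $\lambda\mapsto\lambda(G,Ae)+N$. Along it, $\int(1-W)\mathbf 1_{W\ge a^{-4}}d\lambda\le Ca^{-2}\log a$. ∎

### B.3 The gate map

Run the gate's probability flow over the window from $(\sigma_{\lambda_0}u,z_0)$, where $z_0\sim\nu_{\lambda_0}$ is independent of the codebooks. Let $\hat e(u)$ be the heaviest codeword at the end, and put
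$$F(u)=\big(\langle\hat e(u),z_{\lambda_3}\rangle-\lambda_3a\big)/\sigma_{\lambda_3}.$$

For $|u|\le10$, define $\theta=\Phi(\lambda_1u)$ and $\Lambda_u(s)=-\log(1-\theta\Phi(s))$. All values $\Lambda_u(s)$ with $s\in[0,\infty]$ lie in a fixed compact interval $\mathcal I_0\subset(0,\infty)$.

**Proposition B.4.** *There are absolute constants $H,c_1,c_2>0$ with the following property. Fix $\bar s\ge3$. For each interval $\mathcal I\subset\mathcal I_0$, with probability at least $c_1|\mathcal I|-o(1)$, there are a codeword $e_*$ and $V\in\mathcal I$ such that (a) and (b) hold for all $|u|\le10$. Here $\tau=\tau(u)$ solves $\Lambda_u(\tau)=V$, with $\tau=\infty$ if there is no solution.*

(a) *If $\tau\le\bar s$, then $\hat e(u)=e_*$, $F(u)=-\tau+o(1)$ and $F'(u)\ge c_2/\phi(\tau)$.*

(b) *If $\tau>\bar s$, then $\hat e(u)\ne e_*$ or $F(u)\le2-\bar s$.*

*Proof.* The constants $c,C$ below do not depend on $H$ or $\bar s$. The $o(1)$ terms may, but they are uniform in $u$ and $\mathcal I$. Write $\sigma=\sigma_{\lambda_1}$, $s_b=a(\lambda-\lambda_b)/\sigma$ and $s=s_1$.

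**Step 1: a reference path.** Let $\bar z$ be the probability flow of $\nu_\lambda$ started at $z_0$, with velocity $\bar m$. It preserves the direction of $\bar z$ and the quantile of $r=|\bar z|$. With probability $1/2$ this quantile lies in $[1/4,3/4]$, and we assume so. Chebyshev's inequality gives $r^2=n+\lambda^2a^2+O(\sqrt n)$, and hence
$$r\alpha_b-\lambda a=-\sigma s_b(1+o(1))+o(1). \tag{6}$$

For a uniform direction $e$, the posterior density of $y=\langle e,\bar z\rangle$ is
$$\varpi(y)\propto\phi\big((y-\lambda a)/\sigma_\lambda\big)\,g(r^2-y^2),\qquad g(t)=t_+^{(n-3)/2}e^{-t/2}.$$
On $y=\lambda a+O(1)$, the second factor is comparable to $\max g$ and varies by a factor $1+o(1)$. So $\varpi$ is at most $C$ times the $N(\lambda a,\sigma_\lambda^2)$ density, and is asymptotic to it on $y=\lambda a+O(1)$. In particular $|\bar m|\le C\kappa a$.

From now on, $\alpha_e$, the weights $\omega_e$ of (5), and $v_e=\hat A_ee-\bar m$ are evaluated at $\bar z$. Then $\alpha_e$ is constant in time, and
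$$\omega_e=r\,\varpi(r\alpha_e)/(M_bf(\alpha_e)). \tag{7}$$

**Step 2: a favourable event.** Take $H>\max\mathcal I_0$. Require that one $e_*\in\mathcal C_1$ has $V:=M_1\bar f(\alpha_{e_*})\in\mathcal I$, and that every other $e\in\mathcal C_b$ has $|\alpha_e|\le\alpha_b$. This has probability $(e^{-4H}+o(1))|\mathcal I|$. Condition on this event, on $z_0$ and on $V$. The codewords remain independent.

For $j=0,1,2$, define
$$S_j^b=\sum_{e\in\mathcal C_b\setminus\{e_*\}}\omega_ev_e^{\otimes j}.$$
Up to a factor $1+o(1)$, their means are the posterior moments of $v_e$ for a uniform direction, restricted to $|\alpha_e|\le\alpha_b$. Without the restriction, $v_e$ is centered and its radial part has variance at most $C\kappa^2$. Rotational symmetry and (6) therefore give
$$\mathbb ES_0^b=\Phi(-s_b)+o(1),\qquad|\mathbb ES_1^b|\le C\kappa e^{-cs_b^2},\qquad\|\mathbb ES_2^b\|\le C\kappa^2 .$$

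By independence and (7),
$$\mathbb E\|S_j^b-\mathbb ES_j^b\|_F^2\le Ca^{2j}\int_{|y|\le r\alpha_b}\frac{r\varpi(y)^2}{M_bf(y/r)}dy\le\frac CHa^{2j-2}e^{-cs_b^2}. \tag{8}$$
For the last inequality, split the range into three parts.

- On the top unit interval, (3) gives $M_bf(y/r)/r\ge cHa\,e^{ca(r\alpha_b-y)}$, and (6) gives $\varpi^2\le Ce^{-cs_b^2}$.
- For $|y|\le r\alpha_b-1$, we have $M_bf(y/r)/r\ge e^{ca}$.
- On the bottom unit interval, $\varpi\le e^{-ca^2}$.

The last two contributions are absorbed because $s_b^2\le9\ell^2=o(a)$.

Define the envelope
$$\beta=\iota^{-2}+\sum_b\Big[a|S_1^b|+\|S_2^b\|+\iota^{-2}\big(a|\langle e_*,S_1^b\rangle|+\langle e_*,S_2^be_*\rangle\big)\Big].$$
The direction of $e_*$ within $z_0^\perp$ is uniform. Averaging over it bounds $|\langle e_*,S_1^b\rangle|$ by $C\kappa|S_1^b|$, and $\langle e_*,S_2^be_*\rangle$ by $C\kappa^2(\|S_2^b\|+S_0^b)$. Since $\kappa=o(\iota^2)$, (8) gives $\mathbb E\int\beta\,d\lambda\le C/\sqrt H+o(1)$.

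By (8) again, $\int(S_0^b-\mathbb ES_0^b)^2d\lambda\le a^{-5/2}$ with probability $1-o(1)$. The logarithms of $S_0^b$ and $\mathbb ES_0^b$ are $Ca^2$-Lipschitz in $\lambda$. A deviation $\delta\le1$ at one time therefore contributes at least $c\delta^3/a^2$ to this integral.

So with conditional probability at least $1/2$ we have (4) and
$$\int\beta\,d\lambda\le C/\sqrt H,\qquad\sup_\lambda|S_0^b-\Phi(-s_b)|=o(1). \tag{9}$$
We assume this from now on. Since $\omega_e\le C/a$ for $e\ne e_*$, applying (4) to the weighted Gram matrix gives
$$\Big\|\sum_{e\ne e_*}\omega_eee^\top\Big\|\le C\kappa. \tag{10}$$

**Step 3: the trajectory.** Throughout the window $|\dot x|\le C$ and $|\dot z|\le Ca$. So $\theta_1=\theta+o(1)$ and $\max_e|\langle e,z\rangle|\le(1+o(1))\lambda a$. Let $w$ be the weight of $e_*$, and define $\upsilon$, $\varsigma$ and $q$ by
$$\upsilon=\lambda_1a^2\int_{\lambda_0}^\lambda w,\qquad\varsigma=z-\bar z=\frac{\upsilon}{\lambda_1a}e_*+\frac qa .$$
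Stop when $\upsilon=10\log a$, or $s=\bar s+1$, or $|q|=1$.

Before the stop, $a|\langle e,\varsigma\rangle|\le2$ for $e\ne e_*$, and
$$\frac{L_\lambda(\langle e,z\rangle)}{L_\lambda(\langle e,\bar z\rangle)}=e^{O(a|\langle e,\varsigma\rangle|)}=e^{\lambda\langle\bar m,\varsigma\rangle}e^{\lambda\langle v_e,\varsigma\rangle+O(a^{-2})},\qquad\langle\bar m,\varsigma\rangle=o(1).$$
By (10), replacing $\bar z$ by $z$ changes each $S_0^b$ by $O(\sqrt\kappa\log a)=o(1)$. By (9), the other codewords have total unnormalized weight $1-\theta\Phi(s)+o(1)\ge c$, of which a share at least $c$ belongs to $\mathcal C_2$.

Let $\tilde w_e\le C\omega_e$ be their posterior weights given $e\ne e_*$, and put
$$T_b=\sum_{e\in\mathcal C_b\setminus\{e_*\}}\tilde w_e(\hat A_e(z)e-\bar m).$$
For a unit vector $v$, the expansion above and Cauchy–Schwarz give
$$|\langle v,T_b\rangle|\le C\Big(|\langle v,S_1^b\rangle|+\langle v,S_2^bv\rangle^{1/2}\langle\varsigma,S_2^b\varsigma\rangle^{1/2}+1/a\Big).$$
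Moreover $a\langle\varsigma,S_2^b\varsigma\rangle^{1/2}\le\sqrt\beta(1+C\iota\log a)$. Therefore
$$a|T_b|\le C\beta,\qquad a|\langle e_*,T_b\rangle|\le C\iota\beta. \tag{11}$$

The flow equation reads
$$\dot q=aw\big((\hat A_{e_*}-a)e_*-\bar m\big)+a(1-w)(T_1+T_2).$$
Its first term is $O(\kappa)\dot\upsilon$. Thus $|q|\le C/\sqrt H+o(1)$ and $\langle e_*,q\rangle=o(1)$. Fix $H$ so large that the stop $|q|=1$ never occurs.

The unnormalized weight of $e_*$ is now $\theta\omega_{e_*}e^{\upsilon+o(1)}$. Put $R=\sigma\lambda_1a$, and define $\gamma$ by $w/(1-w)=e^\upsilon\gamma/R$. By (3), $r\alpha_{e_*}=r\alpha_1+o(1)$. With (6) and (7), this gives $\gamma\le Ce^{-cs^2}$ and, for bounded $s$,
$$\gamma=\frac{\theta\phi(s)}{V(1-\theta\Phi(s))}+o(1)=\frac{\Lambda_u'(s)}V+o(1).$$
The equation $d\upsilon/ds=Rw$ is equivalent to $\gamma\,ds=(e^{-\upsilon}+\gamma/R)\,d\upsilon$. Integrating, we find that up to the stop
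$$\Lambda_u(s)/V=1-e^{-\upsilon}+o(1). \tag{12}$$
Up to the stop we also have $\langle e_*,z\rangle-\lambda a=-\sigma s+o(1)$ for bounded $s$.

**Step 4: the output.** Suppose $\tau>\bar s$. By (12), the path reaches $s=\bar s-1$ before the stop. Whenever $\langle e_*,z\rangle\le\lambda a$, (4) gives $\langle e_*,\dot z\rangle\le a$. So $\langle e_*,z\rangle-\lambda a$ does not increase afterwards, and (b) follows.

Suppose $\tau\le\bar s$, and note that $\tau\ge-C$. By (12), the stop occurs at $\upsilon=10\log a$, and $s=\tau+o(1)$ once $\upsilon\ge\frac12\log a$.

At the stop $1-w\le a^{-8}$, and Lemma B.2 shows that this persists. From then on $\|\Sigma\|\le2$ and $\dot z=\hat A_{e_*}e_*+O(a^{-7})$. The window has length $o(1)$, so $\hat e(u)=e_*$ and $F(u)=-\tau+o(1)$.

**Step 5: the derivative.** Still assume $\tau\le\bar s$. Put $\rho=\lambda a^2w(1-w)$ and $I=\int_{\lambda_0}^\lambda\rho$. At the stop,
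$$I=\int_0^{10\log a}\frac{d\upsilon}{1+e^\upsilon\gamma/R}+o(1)=\log\frac{RV}{\Lambda_u'(\tau)}+o(1),\qquad\text{so}\quad e^I\asymp\frac a{\phi(\tau)}. \tag{13}$$

Split the posterior according to whether $e=e_*$. This gives $\Sigma=w(1-w)\Delta\Delta^\top+\Gamma$, where $\Delta$ is the difference of the two conditional means and $\Gamma$ is the average conditional covariance.

Before the stop, $c\le\Delta_x\le C$, because $\mathcal C_2$ has a share at least $c$. By (10), $\Delta_z=a(e_*+O(\iota))$. Further, $\Gamma_{xx}\le C$, the vector $\Gamma_{zx}$ is a bounded linear combination of $T_1$ and $T_2$, and $\Gamma_{zz}\preceq C(\mathrm{Id}+S_2^1+S_2^2)$. The last bound implies $\|\Gamma_{zz}\|\le C\beta$ and $|\Gamma_{zz}e_*|\le C\iota\beta$.

The tangent vector $(\chi,\zeta)=\partial_u(x,z)$ starts at $(\sigma_{\lambda_0},0)$ and evolves by the matrix $\lambda\Sigma$. Put $P=a\langle e_*,\zeta\rangle$ and $\Xi=|\chi|+a|\zeta|$. While $\chi\in[1/2,2]$, the bounds above and (11) give
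$$\begin{aligned}\dot\Xi&\le(1+C\iota)\rho\,\Xi+C\rho+C\beta\,\Xi,\\ |\dot\chi|&\le C+Ca^{-2}(\rho+\beta)\Xi,\\ \dot P&\ge\rho(c+P)-C\iota(\rho+\beta)\Xi .\end{aligned}$$

Since $\iota I=o(1)$, the first line gives $\Xi\le Ce^I$. By (13), the second line then shows that $\chi$ changes by $o(1)$, so it stays in $[1/2,2]$. The third line gives $Pe^{-I}\ge c(1-e^{-I})-o(1)$.

At the stop, therefore, $\langle e_*,\zeta\rangle\ge c/\phi(\tau)$ and $|\zeta|\le C/\phi(\tau)$. Afterwards $\|\Sigma\|\le2$, so the tangent vector changes by $o(1)$. This proves (a). ∎

**Corollary B.5.** *For large $a$ and any $u,u'\in[-10,10]$, the following hold.*

(i) *There are absolute constants $g,p>0$ with $pg^2\ge256$ such that $|F(u)-F(u')|\ge\min(g|u-u'|,1/2)$ with probability at least $p$.*

(ii) *For each fixed $\delta>0$ there is $p_\delta>0$ with the following property. If $|u-u'|\ge\delta$ and $\bar s$ is any sufficiently large constant, then with probability at least $p_\delta$, either $\hat e(u)\ne\hat e(u')$ or $\max(|F(u)|,|F(u')|)\ge\bar s-2$.*

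*Proof.* Let $u'<u$, and note that $\tau$ decreases in $u$.

(i) For a large constant $s_0$, take $\bar s=s_0+2$ and $\mathcal I=[\Lambda_{u'}(s_0+1),\Lambda_{u'}(s_0+2)]$. The event of Proposition B.4 has probability at least $p=c\phi(s_0+2)$.

If $\tau(u)\ge s_0$, then $F'\ge g:=c_2/\phi(s_0)$ on $[u',u]$. Otherwise $F(u)-F(u')\ge1-o(1)$. Finally, $pg^2\to\infty$ as $s_0\to\infty$.

(ii) We have $\Lambda_u(\infty)-\Lambda_{u'}(\infty)\ge c\delta$. So for some $s_\delta$, the interval $\mathcal I=[\Lambda_{u'}(\infty),\Lambda_u(s_\delta)]$ has length at least $c\delta/2$. For $\bar s\ge s_\delta$, apply (a) to $u$ and (b) to $u'$. ∎

## Appendix C. Proof of Proposition 3.3

### C.1 The data

For a large integer $k$, put
$$K=\lceil\log^2k\rceil,\qquad\ell=\sqrt k\log^2k,\qquad a_1=\dots=a_k=16k\ell,\qquad a_{k+1}=\sqrt k\,a_1 .$$
Layer $j\in\{1,\dots,k+1\}$ consists of $K$ gates with parameters $(a_j,\ell)$, each on its own block of coordinates. The windows of the layers are consecutive. They start at $1/2$ and end before $3/4$.

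The *design* consists of independent codebooks for all gates and independent Haar matrices $U_j\in O(K)$. Until the last step, all probabilities include the design, and total variation distances are averaged over it.

Let $G_0,\dots,G_{k+1}$ be independent $N(0,I_K)$ vectors. Block $0$ of the signal $X^*$ is $G_0$. Block $(j,i)$ is $(a_j+G_{j,i})e_{j,i}$. Here $e_{j,i}$ is uniform in that gate's $\mathcal C_1$ if $(U_jG_{j-1})_i>0$, and in its $\mathcal C_2$ otherwise.

The dimension used is of order $k^4\log^{16}k$. Choose $k$ as large as $d$ allows, and pad with zeros. Then
$$k\asymp d^{1/4}/\log^4d,\qquad a_{k+1}\asymp\sqrt d/\log^6d.$$
Let $X$ be $X^*$ conditioned on $|X^*|\le\sqrt d$, an event of probability at least $1-e^{-cd}$. Let $p_0$ be the law of $X+N$. Negligible quantities remain negligible after multiplication by powers of $d$.

For each list $(e_i)_{i\le K}$ of last-layer codewords, define a cluster by requiring, for every $i$,
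$$\langle e_i,z_{k+1,i}\rangle\ge0.9a_{k+1},\qquad\langle e,z_{k+1,i}\rangle\le0.8a_{k+1}\ \text{ for all other codewords }e\text{ of that gate}.$$
Distinct clusters are at least $0.1a_{k+1}\ge D$ apart. In the last layer, $\sqrt{2\log(M_1+M_2)}\le(3/4+o(1))a_{k+1}$. Together with (4), this shows that $X^*+N$ lies in the cluster of its own codewords with probability $1-o(1)$.

### C.2 An ideal flow

Let $E_j$ list the codewords of layers $1,\dots,j$. Let $X^{(j)}$ be $X^*$ with the codewords of all later layers replaced by independent uniform unit vectors. Applying Lemma B.1 one layer at a time, starting from the last, gives the following fact.

**(H)** Until the window of layer $j+1$ opens, the laws of $(E_j,\lambda X^{(j')}+N)$ for $j'\ge j$ are negligibly far apart in total variation.

The *ideal path* starts at $\lambda=1/2$ with the law of $\frac12X^{(0)}+N$. It evolves as follows.

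- In window $j$, its velocity is the posterior mean of $X^{(j)}$ given the position and the recorded list $E_{j-1}$.
- At the end of window $j$, it records the heaviest codeword of each gate of layer $j$.
- After the last window, its velocity is the posterior mean of $X^*$ given the position and the recorded $E_{k+1}$.

In window $j$ this flow transports the law of $(E_{j-1},\lambda X^{(j)}+N)$ exactly. By (H) and decoding, each change of window adds a negligible total variation error. So the ideal path with its recorded list has these laws up to negligible error.

The ideal flow factorizes. Given $E_{j-1}$, the vector $G_{j-1}$ is still standard Gaussian and independent of $G_0,\dots,G_{j-2}$. It is observed through the coordinates $\langle e_{j-1,i},z_{j-1,i}\rangle-\lambda a_{j-1}$, or through block $0$ if $j=1$. After rotation by $U_j$, these coordinates and the blocks of layer $j$ form $K$ independent gates. Each later block follows its own radial flow.

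Let $\xi_0$ be the initial value of block $0$, divided by $\sigma_{1/2}$. The gate outputs then satisfy
$$\xi_{j,i}=F_{j,i}\big((U_j\xi_{j-1})_i\big). \tag{14}$$
The gate maps $F_{j,i}$ are independent of each other, of the $U_j$, and of $\xi_0$. Each $\xi_j$ is within negligible total variation distance of $N(0,I_K)$.

### C.3 Two ideal paths separate

Start a second ideal path that differs only in block $0$, with $\xi_0'=\sqrt{1-4^{-k}}\,\xi_0+2^{-k}N$. It has the same law as the first and obeys (14) with the same maps. Put $d_j=|\xi_j-\xi_j'|/\sqrt K$. Each of the $O(k)$ claims below fails with probability at most $Ce^{-cK}$.

First, $2^{-k-1}\le d_0\le2^{-k+1}$, and $|\xi_j|,|\xi_j'|\le2\sqrt K$ for every $j$. In particular, the starting points are within $\delta_d$ of each other.

Let $u=U_j\xi_{j-1}$ and $u'=U_j\xi_{j-1}'$. At most $0.08K$ indices have $|u_i|>10$ or $|u_i'|>10$. Since $u-u'$ has a uniform direction, at least $0.6K$ indices have $|u_i-u_i'|\ge d_{j-1}/4$. So at least $K/2$ gates receive inputs in $[-10,10]$ that differ by at least $d_{j-1}/4$.

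Given the inputs, the gates are independent. By Hoeffding's inequality, at least $pK/4$ of them satisfy the event in Corollary B.5(i). Thus
$$d_j\ge\min(2d_{j-1},\sqrt p/4),\qquad\text{and so}\qquad d_k\ge\sqrt p/4 .$$

In the last layer, apply Corollary B.5(ii) with $\delta=\sqrt p/16$. At least $p_\delta K/4$ gates satisfy its event. At most $8K/(\bar s-2)^2$ gates have an output of size $\bar s-2$ or more. For a large constant $\bar s$, some gate therefore records different codewords on the two paths.

Hence, with probability $1-o(1)$, the two ideal paths end in different clusters.

### C.4 The true flow follows the ideal flow

Fix $\lambda$ in window $j$, and let $z=\lambda X^{(j)}+N$. We claim that, outside an event of negligible probability, the mean and covariance of $X^{(j)}$ given $(E_{j-1},z)$ differ negligibly from $m_\lambda(z)$ and $\Sigma_\lambda(z)$. The same argument applies after the last window.

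First we remove the conditioning on $E_{j-1}$. By Lemma B.1, this list is decodable from $z$. A copy $E'$ that is conditionally independent given $z$ therefore differs from it with negligible probability. For any square-integrable $g$,
$$\mathbb E\big|\mathbb E[g\mid E_{j-1},z]-\mathbb E[g\mid z]\big|\le2\|g\|_2\,\mathbb P(E'\ne E_{j-1})^{1/2}.$$
Apply this to the coordinates of $X^{(j)}$ and their products.

Next let $\pi'$ be the density of $z$. By (H), $\|\pi'-\pi_\lambda\|_1$ is negligible. Both densities are Gaussian convolutions, so their partial derivatives of order at most three have bounded $L^1$ norms. Two applications of $\|\partial_ig\|_1^2\le4\|g\|_1\|\partial_i^2g\|_1$ show that their first and second derivatives also differ negligibly in $L^1$.

For either density $\pi$,
$$\mathbb E[N\mid z]=-\nabla\pi/\pi,\qquad\mathbb E[NN^\top\mid z]=I+\nabla^2\pi/\pi.$$
Markov's inequality under $\pi'$ now proves the claim.

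The claim has two consequences.

**The defect is negligible.** Both velocities have second moments of order at most $d$. By Cauchy–Schwarz, their difference has negligible mean under the law of $(E_{j-1},z)$. Integrate over each window and use Markov's inequality. With probability $1-o(1)$, each ideal path has defect $\Delta\le e^{-c\ell^2}$ in the sense of Lemma A.1.

**The amplification is smaller.** Since $\|\Sigma_\lambda\|\le d$, its mean under $\pi_\lambda$ exceeds the mean norm of the ideal covariance by at most $1$. The ideal covariance is block diagonal, with three kinds of blocks.

- Given $E_{j-1}$, the vector $(G_0,\dots,G_{j-2})$ is a standard Gaussian restricted to a convex cone. By the Brascamp–Lieb inequality, its posterior covariance is at most $I$. After the last window this covers the whole signal.
- Each current gate contributes at most $C\log k$ over its window, by Lemma B.3.
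- Each of the at most $kK$ later blocks has mean norm at most $C$, again by Lemma B.3.

Thus the true flow from $\pi_{1/2}$ satisfies $\mathbb E\mathcal L\le CkK\log k=o(\ell^2)$.

Both starting points have law negligibly far from $\pi_{1/2}$. So with probability $1-o(1)$, $\Delta e^{3\mathcal L}$ is negligible for both. By Lemma A.1(a), the two true trajectories end within $o(1)$ of the two ideal paths.

The true endpoints lie in $B$ with probability $1-o(1)$, and the clusters are at least $D$ apart. So the true endpoints lie in different clusters. Finally, by averaging, we can fix a design for which both the failure probability and $p_0(B^c)$ are $o(1)$. ∎
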